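# Fast Convergence in Learning Deep Neural Networks with Direct Feedback Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct feedback alignment (DFA) trains a network by sending the output error to every hidden layer through a fixed random matrix. It works on deep nonlinear networks in practice, but its convergence proofs need a linear network, a single hidden layer, or the lazy regime. We prove that DFA reaches arbitrarily small cross-entropy loss on ReLU and leaky-ReLU networks of any depth, in the feature-learning scaling, for every multi-class dataset with pairwise non-parallel inputs. If the feedback entries have an atom, as sign and sparse entries do, the ratio of the hidden step-size to the output step-size can be any constant. For Gaussian feedback the ratio can start at any value, provided it decays. With normalized steps, and for fixed depth and number of classes, loss $\varepsilon$ takes $\operatorname{polylog}(1/\varepsilon)$ iterations at polynomial width. The proof shows that one fixed direction lower-bounds the gradient along the whole trajectory. We also obtain test error $\tilde O(1/n)$ and show that the hidden updates provably speed up learning.

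## 1 Introduction

### 1.1 Motivation

Backpropagation sends errors through the transposes of the forward weights. This *weight transport* is biologically implausible, and it forces the layers to be updated in sequence. Lillicrap et al. (2016) found that fixed random matrices can replace the transposes. Nøkland (2016) went further and projected the output error directly onto each hidden layer. The resulting algorithm, DFA, has since been used to train graph networks and transformers (Launay et al. 2020).

It has remained open whether DFA provably trains a network with several nonlinear hidden layers, a gap that Nøkland (2016) already pointed out. The DFA update is not the gradient of the loss, and it may increase the loss. In the lazy regime this is harmless, because the hidden layers barely move. Once they do move, nothing obvious stops them from undoing what the output layer has learned.

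Our starting point is the analysis of normalized gradient descent by Taheri and Thrampoulidis (2023). For a two-layer leaky network on linearly separable data, they exhibit a direction, independent of the current weights, along which the gradient is at least a constant times the loss. Dividing the step-size by the loss then gives constant progress per iteration. Their descent argument does not apply to DFA, but a *fixed* direction makes descent unnecessary.

We show that deep networks trained by DFA have such a direction, even on data that is not linearly separable. The reason is the absence of weight transport. Each initial weight matrix is only ever applied forwards, so it remains exactly Gaussian on the span of the inputs it receives. Each layer can then be recovered from the next by a single linear map that is valid throughout training.

### 1.2 Contributions

In Section 2.1 we show that a self lower-bounded gradient with a fixed direction drives the loss down, however the features change. In Section 2.2 we prove this property for deep networks trained by DFA and deduce global convergence (Theorem 4). To our knowledge, this is the first such guarantee for DFA on deep nonlinear networks outside the lazy regime.

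In Section 2.3 we bound the test error of one-pass stochastic DFA. In Section 2.4 we consider two classes and leaky activations. There the hidden weights move arbitrarily far from initialization, and this makes the exponent of the loss cubic rather than linear in normalized time.

### 1.3 Prior Works

Convergence with random feedback was first proved for linear networks, under restrictions on the architecture or the initialization (Lillicrap et al. 2016; Baldi, Sadowski, and Lu 2018; Girotti, Mitliagkas, and Gidel 2021). The two closest nonlinear results both concern one hidden layer. Song, Xu, and Lafferty (2021) prove linear convergence when each neuron moves by $\tilde O(n/\sqrt m)$, where $n$ is the sample size and $m$ the width. Robertson and Koyejo (2024) go beyond the lazy regime in continuous time. They assume orthogonally separable or nearly orthogonal data and an initialization aligned with the feedback, and they leave deep networks open.

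Boopathy and Fiete (2022) study learning without backpropagation in the kernel regime. Refinetti et al. (2021) and Bordelon and Pehlevan (2023) derive limiting equations for DFA with feature learning, without a general convergence guarantee. Sparse and sign feedback are used by Baldi, Sadowski, and Lu (2018), Crafton et al. (2019), and Han and Yoo (2019).

Several of our tools come from elsewhere. Theorem 1 is a perceptron argument (Novikoff 1962), with a margin condition and a surrogate error in the style of Ji and Telgarsky (2020). Gaussian conditioning is due to Bolthausen (2014) and Bayati and Montanari (2011). Arora, Liang, and Ma (2015) observed that the transpose approximately inverts an untrained random ReLU layer, whereas we need to invert a layer during training. For gradient descent on shallow networks, Caron et al. (2023) use slowly moving neurons to guarantee convergence while the others learn features.

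### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product, and $\mathbf 1_k$ for the $k$th basis vector. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides polylogarithmic factors.

### 1.4 Problem Setup

We are given examples $(x_i,y_i)$, $i\in[n]$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$, $y_i\in[K]$ and $K\ge2$. Let $\sigma(z)=\max(z,\alpha z)$ with $\alpha\in[0,1)$, and fix $\sigma'(0)\in[\alpha,1]$. The network has $L$ hidden layers of width $m$:

$$h_0=x,\qquad h_l=\frac1{\sqrt m}\,\sigma(W_lh_{l-1})\quad(l\in[L]),\qquad p=\operatorname{softmax}(Ah_L).$$

The parameters are $w=(W_1,\dots,W_L,A)$. The training loss $F(w)$ is the average of $-\log p_y$ over the data. The initial matrices $W_{l,0}$ have independent $N(0,1)$ entries, and $A_0=0$.

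**Assumption 1 (Separability).** There are $\gamma\in(0,1]$ and $\psi:\mathbb R^d\to\mathbb R^K$ such that, for $g\sim N(0,I_d)$, we have $\mathbb E\|\psi(g)\|^2\le1$ and

$$\mathbb E\big[\langle\mathbf 1_{y_i}-\mathbf 1_k,\psi(g)\rangle\,\sigma(\langle g,x_i\rangle)\big]\ge\gamma\qquad\text{for all }i\text{ and all }k\ne y_i.$$

This holds with some $\gamma>0$ for any labels on nonzero, pairwise non-parallel inputs. Indeed, the functions $\sigma(\langle\cdot,x_i\rangle)$ have their kinks on distinct hyperplanes, so they are linearly independent.

**Direct feedback alignment.** Fix feedback matrices $B_l\in\mathbb R^{m\times K}$ and batches $S_t\subseteq[n]$, with $S_t=[n]$ unless stated otherwise. Let $e=\mathbf 1_y-p$, and let $\operatorname{avg}_t$ denote the average over $S_t$ at the parameters $w_t$. The iterates are

$$
\begin{aligned}
A_{t+1}&=A_t+\eta_t\operatorname{avg}_t\big[e\,h_L^\top\big],\\
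W_{l,t+1}&=W_{l,t}+\rho_t\eta_t\operatorname{avg}_t\big[\big(\sigma'(W_{l,t}h_{l-1})\odot B_le\big)h_{l-1}^\top\big].
\end{aligned}\tag{1}
$$

The numbers $\eta_t,\rho_t\ge0$ may depend measurably on the forward passes made so far. When the ratio $\rho_t$ does not depend on $m$, neither does the scale of the change in the pre-activations. This is the feature-learning scaling (Yang and Hu 2021). The lazy regime corresponds to $\rho_t\to0$ as $m\to\infty$.

Define the *gain* of neuron $j$ in layer $l$ by $\beta_{l,j}=\max_k(B_l)_{jk}-\min_k(B_l)_{jk}$. Since $e=\sum_{k\ne y}p_k(\mathbf 1_y-\mathbf 1_k)$,

$$\|e\|\le\sqrt2\,(1-p_y),\qquad |(B_le)_j|\le\beta_{l,j}(1-p_y).\tag{2}$$

**Assumption 2 (Feedback).** The entries of $B_1,\dots,B_L$ are i.i.d., independent of the data and the initialization, and $\mathbb E\exp(\beta_{l,j}^2)\le2$.

Every sub-Gaussian law satisfies this after a rescaling, which is absorbed in $\rho_t$. Put $\pi(\lambda)=\mathbb P(\beta_{l,j}\le\lambda)$. If the law has an atom then $\pi(0)>0$. For example, random signs give $\pi(0)=2^{1-K}$. For every law satisfying Assumption 2,

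$$\pi(\lambda)\ge(\lambda/10)^K\qquad(0<\lambda\le1),\tag{3}$$

as shown in Appendix B.1.

**Normalized DFA.** Let $G_t=\operatorname{avg}_t[1-p_y]\in(0,1)$, and let $R_t$ be the maximum of $1$ and the norms $\|h_L\|$ over the batch. A step is *admissible* if $\eta_tG_tR_t^2\le1$. Normalized DFA takes $\eta_t=1/(G_tR_t^2)$. For full batches,

$$G_t\le\frac1{2n}\quad\Longrightarrow\quad F(w_t)\le2G_t,\tag{4}$$

because $-\log(1-u)\le2u$ on $[0,1/2]$. We measure the normalized time of the output layer and of the hidden layers by

$$\tau_t=\sum_{s<t}\eta_sG_s,\qquad\theta_t=\sum_{s<t}\rho_s\eta_sG_s.$$

## 2 Main Results

We begin with a directional form of the self lower-boundedness condition of Taheri and Thrampoulidis (2023). It concerns only the output layer, where DFA follows the true gradient.

**Definition 1 (Self lower-bounded gradient in a fixed direction).** A run is *$\mu$-self lower-bounded up to time $T$* if there is one matrix $U$ with $\|U\|_F\le1$ such that

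$$\big\langle U,\operatorname{avg}_t[e\,h_L^\top]\big\rangle\ge\mu G_t\qquad\text{for all }t<T.$$

### 2.1 Convergence Analysis of Training Loss

**Theorem 1 (Convergence of training loss).** Suppose the run is $\mu$-self lower-bounded up to time $T$ and its first $T$ steps are admissible. Then for all $t\le T$,

$$\mu^2\tau_t^2\le\|A_t\|_F^2\le2\sum_{s<t}\eta_sG_s\log\frac{3K}{G_s}.\tag{5}$$

In particular, $\min_{t<T}G_t\le3K\exp(-\mu^2\tau_T/2)$.

*Remark 1.* The proof is in Appendix A. It is deterministic, so $U$ may be chosen after seeing the run. It places no limit on how fast the features change, and it does not require the loss to decrease.

### 2.2 Deep Neural Networks

We now verify Definition 1 for DFA. Fix a horizon $T$, a failure probability $\delta\in(0,1/2]$, and an arbitrarily large budget $\theta\ge1$ for the hidden layers. Put $H=(3+2\theta)^{2^L-1}$ and $M_0=1$, and define

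$$\lambda_l=\frac{\gamma}{100L\theta H^2M_{l-1}},\qquad M_l=\frac{9M_{l-1}}{\sqrt{\pi(\lambda_l)}}\quad(l\in[L]),\qquad\mu=\mu(\theta)=\frac\gamma{2M_L}.$$

With $N=\sum_{t<T}|S_t|$ and a sufficiently large absolute constant $C_0$, our width requirement is

$$m\ge C_0(LH)^3\mu^{-5}\big(N+\log(1/\delta)\big).\tag{6}$$

We call the forward pass of an example in $S_t$ *covered* if $t<T$ and $\theta_t\le\theta$. The next two lemmas hold under Assumptions 1–2 and (6), on a common event $\mathcal E$ of probability at least $1-\delta$. Their proofs are in Appendices B.2–B.4.

**Lemma 2 (Linear recovery of the layers).** Every covered pass satisfies $\|h_l\|\le H$ for all $l$. Moreover, there are matrices $D_2,\dots,D_L$ with $\|D_l\|\le M_l/M_{l-1}$ such that every covered pass satisfies

$$\|D_lh_l-h_{l-1}\|\le\frac{\gamma}{10LM_{l-1}}\qquad(2\le l\le L).$$

The same $D_l$ serves all iterations. Composing these maps carries a separator from the first layer to the last.

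**Lemma 3 (Self lower-boundedness for DFA).** For each $l\in[L]$ there is a matrix $U_l$ with $\|U_l\|_F\le1$ such that $\langle\mathbf 1_y-\mathbf 1_k,U_lh_l\rangle\ge\mu$ for every covered pass and every $k\ne y$. Hence the run is $\mu$-self lower-bounded up to any time $t\le T$ with $\theta_{t-1}\le\theta$.

When the feedback law has an atom, the constant does not deteriorate with the budget:

$$\mu(\theta)\ge\mu_0:=\frac\gamma2\Big(\frac{\sqrt{\pi(0)}}9\Big)^L\qquad\text{for all }\theta\ge1.\tag{7}$$

In general, (3) shows that it deteriorates at most polynomially. These two facts give our main result.

**Theorem 4 (Global convergence of DFA).** Let Assumptions 1–2 hold, and fix any $\rho>0$ and $\varepsilon\in(0,1/n]$. Suppose that either

- **(a)** the feedback law has an atom and $\rho_t\le\rho$, in which case put $\bar\theta(\tau)=1+\rho\tau$; or
- **(b)** $\rho_t\le\rho/(1+\tau_t)$, in which case put $\bar\theta(\tau)=1+2\rho\log(1+\tau)$.

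Then there is $\tau_\star$ such that $\theta=\bar\theta(\tau_\star)$ satisfies

$$\mu(\theta)^2\,\tau_\star\ge2\log(6K/\varepsilon).\tag{8}$$

Let $T=\lceil H^2\tau_\star\rceil$ and let $m$ satisfy (6) with $N=nT$. With probability at least $1-\delta$, normalized DFA satisfies

$$\min_{t<T}F(w_t)\le\varepsilon.$$

For fixed $L$, $K$ and feedback law, $\tau_\star$ can be chosen so that $T$ is bounded by a polynomial in $\rho$, $1/\gamma$ and $\log(1/\varepsilon)$. The required width is then at most $n+\log(1/\delta)$ times such a polynomial.

The loss bound also holds for ordinary DFA with a constant step $\eta\le H^{-2}$, if we take $T=\lceil2\tau_\star/(\eta\varepsilon)\rceil$ both there and in (6).

*Remark 2.* The proof is in Appendix B.5. In case (a) one can take $\tau_\star=2\mu_0^{-2}\log(6K/\varepsilon)$. This case includes unmodified DFA with sign feedback and one common constant step-size. Case (b) includes Gaussian and uniform feedback, and it still allows $\theta_t$ to grow without bound. Neither case requires $\rho$ to be small.

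The direction in Lemma 3 is carried by the neurons of small gain. The lemma is false without such neurons.

**Proposition 5 (Small gains are needed).** Let $K=2$, $L=1$, $\alpha=0$, and fix a feedback matrix whose gains are all at least $\beta>0$. There is a dataset of five examples in $\mathbb R^2$, satisfying Assumption 1, with the following property. If the first step has $\theta_1=\theta$, then with probability at least $1-4m\exp(-\beta^2\theta^2/3200)$ no output layer separates the data from the features at $t=1$.

Thus, without small gains, preserving separability can require width exponential in $\theta^2$. The proof is in Appendix B.6.

### 2.3 Generalization Error

Let $n\ge2$ examples be drawn i.i.d. from a distribution on which Assumption 1 holds almost surely, with a common $\psi$ and $\gamma$. Write $\widetilde F_{0-1}$ for the test error. We consider one-pass stochastic DFA, so $S_t=\{t+1\}$ and $T=N=n$.

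**Theorem 6 (Test error).** In either case of Theorem 4, choose $\tau_\star$ and $\theta$ for $\varepsilon=1/(2n)$. Let $\eta_t=H^{-2}$, and let $m$ satisfy (6) with $\delta=1/n$. Then

$$\frac1n\sum_{t<n}\mathbb E\,\widetilde F_{0-1}(w_t)\le\frac{2H^2\tau_\star+1}{n}.$$

With the other parameters fixed, this is $\tilde O(1/n)$ at width $\tilde O(n)$. The proof is in Appendix C.

### 2.4 Learning in the Hidden Layers

The results so far show that the hidden updates do not prevent learning. We now show that they contribute to it. For $K=2$, put $b_l=B_l(\mathbf 1_1-\mathbf 1_2)$ and $\chi_l=\alpha\mu_0\|b_l\|/(2\sqrt m)$. In the setting below, $\chi_l$ converges to a positive constant as $m\to\infty$, unless the feedback entries are deterministic.

**Theorem 7 (Feature learning and acceleration).** Let Assumptions 1–2 hold with $K=2$, $L\ge2$, $\alpha>0$ and $\pi(0)>0$, and let $\rho_t=\rho$. Fix $\tau$ with $\theta:=\rho\tau\ge1$. Run $T$ steps with $\eta_t=r/G_t$, where $r=\tau/T\le1/((1+\rho)H^2)$, and assume (6). Then on $\mathcal E$:

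1. For $2\le l\le L$, we have $\|W_{l,T}-W_{l,0}\|\ge\chi_l\theta\sqrt m$, while $\|W_{l,0}\|\le3\sqrt m$.
2. If $\theta\ge C\chi_2^{-4}$, then $\min_{t<T}G_t\le6\exp\big(-c\,\mu_0^2\chi_2^8\,\rho^2\tau^3\big)$.

*Remark 3.* With frozen hidden layers and the same initialization, $\|h_L\|\le3^L$ and $\|A_t\|_F\le\sqrt2\cdot3^L\tau$. Hence $G_t\ge\frac12\exp(-2\cdot9^L\tau)$, and the cubic exponent must come from the hidden updates. The proof of Theorem 7 is in Appendix D.

## 3 Conclusions

We proved that DFA trains deep nonlinear networks on general multi-class data while the hidden layers move far from initialization. Our results have four limitations:

- For feedback laws without atoms we need a decaying ratio $\rho_t$. The case of a large constant ratio remains open.
- The training guarantees concern the best iterate, which one obtains by stopping when the loss is small.
- The degrees of our polynomials grow exponentially with the depth.
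- The parameter $\gamma$ is a kernel margin, so we do not show a statistical advantage over kernel methods.

# Appendix

## A Proof of Theorem 1

Let $\Gamma_t=\operatorname{avg}_t[e\,h_L^\top]$. Summing Definition 1 with weights $\eta_s$ gives $\|A_t\|_F\ge\langle U,A_t\rangle\ge\mu\tau_t$.

For the upper bound, the difference between logits $y$ and $k$ is $\log(p_y/p_k)$. By concavity of $u\mapsto u\log(1/u)$,

$$\langle A_t,\Gamma_t\rangle=\operatorname{avg}_t\sum_{k\ne y}p_k\log\frac{p_y}{p_k}\le\operatorname{avg}_t\sum_{k\ne y}p_k\log\frac1{p_k}\le G_t\log\frac{K-1}{G_t}.$$

By (2) and admissibility, $\eta_t^2\|\Gamma_t\|_F^2\le2\eta_t^2G_t^2R_t^2\le2\eta_tG_t$. Therefore

$$\|A_{t+1}\|_F^2-\|A_t\|_F^2\le2\eta_tG_t\Big(1+\log\frac K{G_t}\Big)\le2\eta_tG_t\log\frac{3K}{G_t}.$$

Summing proves (5). At $t=T$, the right side of (5) is at most $2\tau_T\log(3K/\min_{s<T}G_s)$. Dividing by $\tau_T$ gives the last claim, which is trivial if $\tau_T=0$. ∎

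## B Proofs for Section 2.2

We use three standard facts (Vershynin 2018).

- **(F1)** An $a\times b$ standard Gaussian matrix with $b\le a$ has norm at most $3\sqrt a$, except with probability $2\exp(-ca)$.
- **(F2)** Consider $J$ i.i.d. variables, each bounded in absolute value by $|gg'|$, where $g,g'$ are possibly dependent centered Gaussians of variance at most $1$. Their average deviates from its mean by more than $u\in(0,1]$ with probability at most $2\exp(-cJu^2)$.
- **(F3)** For $u\in(0,1]$, the unit sphere of $\mathbb R^N$ has a $u$-net with at most $(3/u)^N$ points.

### B.1 Auxiliary results

*Proof of (3).* By Markov's inequality, two independent feedback entries differ by at most $2$ with probability at least $1-2\exp(-4)>1/2$. So some interval of length $4$ has mass at least $1/2$. Split it into at most $5/\lambda$ pieces of length at most $\lambda$, with masses $a_1,a_2,\dots$. A row has gain at most $\lambda$ if all its entries fall in one piece. By convexity,

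$$\pi(\lambda)\ge\sum_ia_i^K\ge2^{-K}(\lambda/5)^{K-1}\ge(\lambda/10)^K.\qquad∎$$

**Lemma 8 (Forward products).** Let $W\in\mathbb R^{m\times m}$ be standard Gaussian and independent of a random element $\omega$. Let $N\le m$, and suppose each of $v_1,\dots,v_N\in\mathbb R^m$ is a measurable function of $\omega$ and the preceding products $Wv_i$. Then there is a random $Q\in\mathbb R^{m\times N}$ with orthonormal columns, whose range contains every $v_j$, such that $WQ$ is standard Gaussian conditionally on $\omega$.

*Proof.* Let $q_j$ be the normalized component of $v_j$ orthogonal to $q_1,\dots,q_{j-1}$. If that component vanishes, choose a unit vector orthogonal to them by a fixed measurable rule. Let $P_j$ project onto the span of $q_1,\dots,q_j$, and let $\mathcal F_j$ be generated by $\omega,Wq_1,\dots,Wq_j$. Inductively, $q_1,\dots,q_{j+1}$ are $\mathcal F_j$-measurable.

We claim that, given $\mathcal F_j$, the rows of $W(I-P_j)$ are independent $N(0,I-P_j)$ vectors. This holds for $j=0$. Suppose it holds for $j$. Then, given $\mathcal F_j$, the vector $Wq_{j+1}$ is $N(0,I_m)$ and is independent of $W(I-P_{j+1})$, because orthogonal components of these Gaussian rows are independent. This proves the claim for $j+1$. It also shows that each column of $WQ$ is standard Gaussian given $\omega$ and the earlier columns. ∎

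**Lemma 9 (Uniform inversion).** Let $\bar\alpha=(1+\alpha)/2$ and $\zeta,\delta'\in(0,1/2]$. Let $Z\in\mathbb R^{J\times N}$ be standard Gaussian with $J\ge C\zeta^{-2}(N\log(1/\zeta)+\log(1/\delta'))$. With probability at least $1-\delta'$,

$$\|Z\|\le3\sqrt J\qquad\text{and}\qquad\Big\|\frac1JZ^\top\sigma(Zv)-\bar\alpha v\Big\|\le\zeta\|v\|\quad\text{for all }v\in\mathbb R^N.$$

*Proof.* The norm bound is (F1). For unit vectors $u,v$, put $\Psi(u,v)=\frac1J\langle Zu,\sigma(Zv)\rangle-\bar\alpha\langle u,v\rangle$. We have $\sigma(z)=\bar\alpha z+(1-\bar\alpha)|z|$, and $\langle g,u\rangle|\langle g,v\rangle|$ is odd in $g$. Hence $\mathbb E\Psi(u,v)=0$.

By (F2) and (F3), $|\Psi|\le\zeta/2$ on all pairs from a $\zeta/40$-net, except with probability $2(120/\zeta)^{2N}\exp(-cJ\zeta^2)$. When $\|Z\|\le3\sqrt J$, the function $\Psi$ is $10$-Lipschitz in each argument on the sphere. So $|\Psi|\le\zeta$ for all unit $u,v$. Take the supremum over $u$ and use positive homogeneity in $v$. ∎

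### B.2 The event $\mathcal E$

Only the examples that occur before time $T$ matter, and there are at most $N$ of them. Put

$$J_l=\{j:\beta_{l,j}\le\lambda_l\},\qquad\zeta=\frac{\gamma}{100LHM_L}=\frac{\mu}{50LH}.$$

Let $\Pi_l$ restrict a vector to the coordinates in $J_l$, and put $\phi(x)=|J_1|^{-1/2}\sigma(\Pi_1W_{1,0}x)$.

Fix $l\ge2$, and let $\omega$ consist of the feedback and all initial matrices other than $W_{l,0}$. Each forward pass uses

$$W_{l,t}h_{l-1}=W_{l,0}h_{l-1}+(W_{l,t}-W_{l,0})h_{l-1}.$$

By (1), all weight increments are determined by the feedback and the earlier forward passes. Thus the $N$ inputs $h_{l-1}$ to layer $l$ satisfy the hypothesis of Lemma 8. This step would fail for backpropagation, which also multiplies by $W_{l,0}^\top$.

Let $Q_l$ be the matrix given by Lemma 8, and put $Z_l=\Pi_lW_{l,0}Q_l$. Since $J_l$ is determined by $\omega$, the matrix $Z_l$ is conditionally standard Gaussian.

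Let $\mathcal E$ be the event that the following hold.

- **(E1)** For all $l$, we have $\sum_j\beta_{l,j}^2\le2m$ and $|J_l|\ge\pi(\lambda_l)m/2$.
- **(E2)** For all examples, $\|W_{1,0}x_i\|\le3\sqrt m$. For all $l\ge2$, $\|W_{l,0}\|\le3\sqrt m$.
- **(E3)** For all $l\ge2$, the matrix $Z_l$ satisfies the conclusions of Lemma 9.
- **(E4)** For all pairs of examples, $\big|\langle\phi(x_i),\phi(x_{i'})\rangle-\mathbb E[\sigma(\langle g,x_i\rangle)\sigma(\langle g,x_{i'}\rangle)]\big|\le\gamma^2/20$.

Since $\pi(\lambda_l)\ge81/M_L^2$, condition (6) gives

$$\frac{\pi(\lambda_l)m}2\ge C_0\,\gamma^{-2}\Big(\frac{LH}\mu\Big)^3\big(N+\log(1/\delta)\big).\tag{9}$$

For each layer, the two parts of (E1) fail with probability at most $2^m\exp(-2m)$ and $\exp(-\pi(\lambda_l)m/8)$, by the Markov and Chernoff inequalities. Fact (F1) handles (E2).

Now condition on feedback satisfying (E1). By (9) and $\zeta^{-2}\log(1/\zeta)\le\zeta^{-3}$, Lemma 9 applies with $\delta'=\delta/(4L)$, which handles (E3). Since $\mu\le\gamma$, (9) also gives $|J_1|\ge C\gamma^{-4}\log(8N^2/\delta)$, so (F2) handles (E4). For large $C_0$, a union bound gives $\mathbb P(\mathcal E)\ge1-\delta$.

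### B.3 Proof of Lemma 2

Put $H_l=(3+2\theta)^{2^l-1}$. We show by induction on $l$ that $\|h_l\|\le H_l$ in every covered pass. This holds for $l=0$.

If a pass at time $t$ is covered, so are all earlier passes. By (1), (2) and the induction hypothesis,

$$\big\|\text{row }j\text{ of }(W_{l,t}-W_{l,0})\big\|\le\beta_{l,j}\,\theta H_{l-1}.\tag{10}$$

With (E1), (E2) and $|\sigma(z)|\le|z|$, this gives

$$\|h_l\|\le(3+\sqrt2\,\theta H_{l-1})H_{l-1}\le(3+2\theta)H_{l-1}^2=H_l\le H.$$

For $l\ge2$, define

$$D_l=\frac{\sqrt m}{\bar\alpha|J_l|}\,Q_lZ_l^\top\Pi_l.$$

Since $\bar\alpha\ge1/2$, conditions (E1) and (E3) give $\|D_l\|\le6\sqrt{m/|J_l|}\le9/\sqrt{\pi(\lambda_l)}=M_l/M_{l-1}$.

In a covered pass, write $h_{l-1}=Q_lv$ with $\|v\|\le H$. Then $\Pi_lW_{l,0}h_{l-1}=Z_lv$. By (10), and since $\sigma$ is $1$-Lipschitz,

$$\big\|\sqrt m\,\Pi_lh_l-\sigma(Z_lv)\big\|\le\sqrt{|J_l|}\,\lambda_l\theta H^2.$$

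Using (E3) again,

$$\|D_lh_l-h_{l-1}\|\le6\lambda_l\theta H^2+2\zeta H\le\frac{8\gamma}{100LM_{l-1}}.\qquad∎$$

### B.4 Proof of Lemma 3

Let $\mathcal C$ be the convex hull of the matrices $(\mathbf 1_{y_i}-\mathbf 1_k)\phi(x_i)^\top$ with $k\ne y_i$. Take $X\in\mathcal C$ with weights $q_{ik}$. Inner products between vectors of the form $\mathbf 1_y-\mathbf 1_k$ have absolute value at most $2$, so (E4) gives

$$\|X\|_F^2\ge\mathbb E\Big\|\sum_{i,k}q_{ik}(\mathbf 1_{y_i}-\mathbf 1_k)\,\sigma(\langle g,x_i\rangle)\Big\|^2-\frac{\gamma^2}{10}\ge0.9\gamma^2.$$

The last step is the Cauchy–Schwarz inequality with the function $\psi$ of Assumption 1. Let $V$ be the point of $\mathcal C$ of least norm, rescaled so that $\|V\|_F=1$. By optimality, $\langle V,X\rangle\ge0.9\gamma$ for all $X\in\mathcal C$.

Put $D_1=\sqrt{m/|J_1|}\,\Pi_1$, so that $\|D_1\|\le M_1$. By (10), every covered pass satisfies $\|D_1h_1-\phi(x)\|\le\lambda_1\theta\le\gamma/(10L)$. Since $\|D_1\cdots D_{j-1}\|\le M_{j-1}$, telescoping with Lemma 2 gives

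$$\|D_1\cdots D_lh_l-\phi(x)\|\le\sum_{j\le l}M_{j-1}\frac{\gamma}{10LM_{j-1}}\le\frac\gamma{10}.$$

Set $U_l=VD_1\cdots D_l/M_L$. Then $\|U_l\|_F\le1$ and

$$\langle\mathbf 1_y-\mathbf 1_k,U_lh_l\rangle\ge\frac{0.9\gamma-\sqrt2\,\gamma/10}{M_L}\ge\mu.$$

Finally, $\langle U_L,e\,h_L^\top\rangle=\sum_{k\ne y}p_k\langle\mathbf 1_y-\mathbf 1_k,U_Lh_L\rangle\ge\mu(1-p_y)$. Averaging over the batch gives Definition 1. ∎

### B.5 Proof of Theorem 4

*Choice of $\tau_\star$.* In case (a), (7) shows that $\tau_\star=2\mu_0^{-2}\log(6K/\varepsilon)$ satisfies (8).

In case (b), (3) gives $M_l\le9M_{l-1}(1000L\theta H^2M_{l-1}/\gamma)^{K/2}$. Since $2\theta/\gamma\ge2$, induction yields $\mu(\theta)\ge(\gamma/(2\theta))^\kappa$ for some $\kappa\ge1$ depending only on $L$ and $K$. For $\tau\ge1$ we have $\log(1+\tau)\le8\kappa\tau^{1/(4\kappa)}$, so

$$\mu(\bar\theta(\tau))^2\,\tau\ge\Big(\frac\gamma{2+32\kappa\rho}\Big)^{2\kappa}\sqrt\tau.$$

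Thus $\tau_\star=4\big((2+32\kappa\rho)/\gamma\big)^{4\kappa}\log^2(6K/\varepsilon)$ satisfies (8). In both cases $\tau_\star$, $H$ and $1/\mu$ are polynomially bounded, as claimed.

*The hidden budget.* We claim that $\theta_t\le\bar\theta(\tau_t)$. This is immediate in case (a). In case (b), both step-size rules have $\eta_sG_s\le1$, so $1+\tau_{s+1}\le2(1+\tau_s)$. Therefore

$$\theta_t\le2\rho\sum_{s<t}\frac{\tau_{s+1}-\tau_s}{1+\tau_{s+1}}\le2\rho\log(1+\tau_t).$$

*Convergence.* Work on $\mathcal E$, and let $t_\star\le\infty$ be the first time at which $\tau_t\ge\tau_\star$. For $t<\min(t_\star,T)$ we have $\theta_t\le\theta$. The passes at these times are covered, so $R_t\le H$ and the steps are admissible.

For normalized DFA, each such step increases $\tau_t$ by at least $H^{-2}$, so $t_\star\le T$. Lemma 3, Theorem 1 and (8) now give $\min_{t<t_\star}G_t\le\varepsilon/2$.

For a constant step, suppose $G_t>\varepsilon/2$ for all $t<T$. Then $\tau_T\ge\eta T\varepsilon/2\ge\tau_\star$, so again $t_\star\le T$, and the same argument gives a contradiction.

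Under either rule, some $t<T$ has $G_t\le\varepsilon/2$. Then (4) gives $F(w_t)\le\varepsilon$. ∎

### B.6 Proof of Proposition 5

Encode the classes as $y=\pm1$. Take two copies each of $x_\pm=(1/2,\pm1/4)$ with label $-1$, and one copy of $x_0=(x_++x_-)/2$ with label $+1$. The three distinct inputs are non-parallel, so Assumption 1 holds.

At $t=0$ we have $p_y=1/2$. Neuron $j$ therefore moves by $\pm\theta\beta_{1,j}v/5$, where $v$ is the sum of $y_ix_i$ over the examples on which it is active. Almost surely no initial pre-activation vanishes. So either the neuron is inactive on all examples and does not move, or

$$v\in\{-2x_+,\;-2x_-,\;x_0-2x_+,\;x_0-2x_-,\;-3x_0\}.$$

Each of these vectors has inner product at most $-1/8$ with both $x_+$ and $x_-$. The two pre-activations thus shift in the same direction, each by at least $\beta\theta/40$.

With the stated probability, all $2m$ initial pre-activations at $x_\pm$ are smaller than $\beta\theta/40$ in absolute value. Every neuron then has the same sign at $x_+$ and $x_-$ after the step. Hence $h_1(x_0)=(h_1(x_+)+h_1(x_-))/2$, and no output layer separates the labels. ∎

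## C Proof of Theorem 6

Condition on the sample and work on $\mathcal E$. Define $t_\star$ as in Appendix B.5, and suppose $t_\star\le n$. As before, Theorem 1 applies up to time $t_\star$. For $u>0$ we have $u\log(3K/u)\le u\log(3Kn)+1/n$. So (5) gives

$$\mu^2\tau_{t_\star}^2\le2\tau_{t_\star}\log(3Kn)+2.$$

Since $\tau_{t_\star}\ge\tau_\star\ge1$, it follows that $\mu^2\tau_\star\le2\log(3Kn)+2<2\log(12Kn)$. This contradicts (8). Hence $\tau_n<\tau_\star$, which means $\sum_{t<n}G_t<H^2\tau_\star$.

A misclassified example has $p_y\le1/2$. So the algorithm makes at most $2H^2\tau_\star$ mistakes on $\mathcal E$, and at most $n$ otherwise. Its expected number of mistakes is at most $2H^2\tau_\star+1$. Example $t+1$ is independent of $w_t$, so this expectation equals $\sum_{t<n}\mathbb E\widetilde F_{0-1}(w_t)$. ∎

## D Proof of Theorem 7

Here $\theta_T=\theta$, so all passes before time $T$ are covered and all steps are admissible. Encode class $1$ as $y=+1$ and class $2$ as $y=-1$. Then $B_le=y(1-p_y)b_l$, and $\|b_l\|\le\sqrt{2m}$ by (E1).

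*Part 1.* Let $u=U_{l-1}^\top(\mathbf 1_1-\mathbf 1_2)/2$. By Lemma 3 and (7), $\|u\|\le1$ and $y\langle u,h_{l-1}\rangle\ge\mu_0/2$ in every pass. Since $\sigma'\ge\alpha$, coordinate $j$ of $(W_{l,T}-W_{l,0})u$ has absolute value at least $\alpha|b_{l,j}|\theta\mu_0/2$. Summing the squares proves the lower bound. The upper bound is (E2).

*Part 2.* Define

$$I_{l,t}=\sum_{s<t}\eta_s\operatorname{avg}_s[y(1-p_y)h_l],\qquad X_{l,t}=\frac{\|W_{l,t}-W_{l,0}\|_F}{\sqrt m}.$$

Note that $\|A_t\|_F=\sqrt2\,\|I_{L,t}\|$. Let $P_0=1$, and let $P_1\le H$ be the largest value of $\|h_1\|$ before time $T$. Fix $l\in\{1,2\}$ and put $\Delta_s=W_{l,s+1}-W_{l,s}$. Then

$$mX_{l,t}^2=\sum_{s<t}\Big(2\langle W_{l,s},\Delta_s\rangle-2\langle W_{l,0},\Delta_s\rangle+\|\Delta_s\|_F^2\Big).$$

Since $z\sigma'(z)=\sigma(z)$, we have $\sum_{s<t}\langle W_{l,s},\Delta_s\rangle=\rho\sqrt m\,\langle b_l,I_{l,t}\rangle$. By (E1) and (E2),

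$$|\langle W_{l,0},\Delta_s\rangle|\le3\sqrt2\,m\rho rP_{l-1},\qquad\|\Delta_s\|_F^2\le2m(\rho rP_{l-1})^2\le2m\rho rP_{l-1},$$

where the last step uses $\rho rH\le1$. As $\rho rT=\theta$, we obtain

$$X_{l,t}^2\le3\rho\|I_{l,t}\|+11\theta P_{l-1}\qquad(t\le T).\tag{11}$$

Write $\chi=\chi_2\le1$ and distinguish two cases.

- Suppose $P_1\le\chi^2\theta/22$. Part 1 gives $X_{2,T}\ge\chi\theta$, so (11) gives $\rho\|I_{2,T}\|\ge\chi^2\theta^2/6$.
- Suppose $P_1>\chi^2\theta/22$. At time $t$ we have $\|h_1\|\le3+X_{1,t}$, so some $t<T$ has $X_{1,t}\ge\chi^2\theta/22-3$. Since $\theta\ge C\chi^{-4}$, (11) gives $\rho\|I_{1,t}\|\ge c\chi^4\theta^2$.

In both cases, $\rho\|I_{l,t}\|\ge c\chi^4\theta^2$ for some $l\in\{1,2\}$ and $t\le T$.

It remains to pass this bound to the output layer. Telescoping Lemma 2 gives $\|D_{l+1}\cdots D_Lh_L-h_l\|\le1$, where an empty product is the identity. The product has norm at most $M_L\le1/\mu_0$. Hence $\|I_{l,t}\|\le\|A_t\|_F/\mu_0+\tau$. Using $\theta=\rho\tau\ge C\chi^{-4}$ again,

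$$\|A_t\|_F\ge c\,\mu_0\chi^4\rho\tau^2.$$

By (5), $\|A_t\|_F^2\le2\tau\log(6/\min_{s<T}G_s)$. Combining the last two inequalities proves Part 2. ∎
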